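# Transfer Learning for Latent Variable Network Models without a Separated Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network transfer problem of Jalan, Mazumdar, Mukherjee and Sarkar. An $n\times n$ matrix $Q$ of edge probabilities is to be estimated from a subgraph on $n_Q\ll n$ nodes, with help from a fully observed source network $P$. Their guarantee has two structural hypotheses: the networks rank neighbors alike at a quantile $h$, and the source separates the latent positions. We remove the second hypothesis and determine the resulting minimax rate. For a $\beta$-Hölder target in latent dimension $d$, and any source whose rankings can be distinguished from sampling noise, the rate is $h^\gamma$ with $\gamma=\frac{\beta\wedge1}{d}\cdot\frac{4\beta}{4\beta+d}$. An efficient algorithm with no tuning inputs attains it whenever $d\ge2$ or $h\ge n_Q^{-5/6}$. Under the original hypotheses, the same algorithm achieves the square of the earlier error bound. For $\beta\le1$ we also determine how the minimax rate changes as separation is gradually weakened.

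## 1 Introduction

In *transfer learning*, plentiful data from a source distribution compensate for scarce data from a target distribution. A basic statistical question is which relations between the two allow this, and at what rate. For nonparametric classification, see for example [CW21].

Jalan, Mazumdar, Mukherjee and Sarkar [JMMS24] posed this question for networks. One of their motivations is metabolic data, where interactions are measured among a few metabolites in the organism of interest and among many in a model organism. Most nodes then have no observed target edges. In this paper we determine how well the target can be estimated when the source does not reveal the latent positions of those nodes.

**Latent variable models.** Let $x_1,\dots,x_n$ be independent and uniform on $\mathcal X=[0,1]^d$. For symmetric measurable $f_P,f_Q:\mathcal X^2\to[0,1]$, put
$$P_{ij}=f_P(x_i,x_j),\qquad Q_{ij}=f_Q(x_i,x_j).$$
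Given the latent variables, $A_P$ and $A_Q$ are independent symmetric adjacency matrices with zero diagonal. Their entries above the diagonal are independent Bernoulli variables with these means.

**Transfer learning on networks.** We observe $A_P$ and $A_Q[S,S]$, where $S\subset[n]$ is an independent, uniformly random set of size $n_Q$. The loss is $\mathrm{Err}(\hat Q)=n^{-2}\|\hat Q-Q\|_F^2$.

The main theorem of [JMMS24] takes $f_P$ and $f_Q$ to be Hölder with exponents $\alpha\le\beta$. Under a *rankings* assumption and a *separation* assumption, both recalled below, it gives
$$\mathrm{Err}(\hat Q)\lesssim(\log n/n_Q)^{\frac{\beta\wedge1}{2d}}\tag{1}$$
with high probability. No matching lower bound is proved there. Our main result dispenses with separation and with smoothness of the source, and it is sharp.

**Theorem 1.1 (Theorems 2.3 and 3.1, informal).** *Let $f_Q$ be $\beta$-Hölder. Suppose that the rankings assumption holds at a quantile $h\gtrsim\log n_Q/n_Q$, and that the source rankings can be distinguished from sampling noise. Then the minimax error is of order $h^\gamma$, where*
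$$\gamma:=\frac{\beta\wedge1}{d}\cdot\frac{4\beta}{4\beta+d}.$$

**Relationship between source and target.** Both assumptions are phrased through a distance that compares counts of common neighbors.

**Definition 1.2 (Graph distance [MCS21, JMMS24]).** For symmetric $G\in[0,1]^{n\times n}$, let
$$d_G(i,j)=\sum_{l\ne i,j}\big((G^2)_{il}-(G^2)_{jl}\big)^2,\qquad \delta_G(i,j)=\sqrt{d_G(i,j)/n^3}\in[0,1].$$
The bottom $h$-quantile $N_i^G(h)$ is the set of $j$ for which fewer than $hn$ nodes $l$ have $d_G(i,l)<d_G(i,j)$.

**Definition 1.3 (Rankings [JMMS24]).** Fix $C_0\ge1$. Node $i$ is *ranked at $h$* if $N_i^P(h)\subseteq N_i^Q(C_0h)$. The rankings assumption says that every node is ranked.

**Definition 1.4 (Separation [MCS21, JMMS24]).** Fix $c_1>0$. The source is *separated with slack $\Delta$* if
$$\delta_P(i,j)^2\ge c_1\|x_i-x_j\|^{2(\alpha\wedge1)}-\Delta\qquad\text{for all }i,j.$$

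In [JMMS24] this condition is stated with exponent $\alpha\wedge1$ and used with exponent $2(\alpha\wedge1)$. Definition 1.4 is the weaker form, so it covers both. The bound (1) assumes rankings at $h\asymp\sqrt{\log n_Q/n_Q}$ and separation with $\Delta\lesssim(\log n/n_Q)^{\frac12\vee\frac{\alpha\wedge1}d}$.

Separation with small slack asks the source to locate every node in the latent space. It fails for block models, and whenever two distant latent points have the same source connectivity. Our contributions are the following.

**(1) An algorithm for arbitrary sources.** Algorithm 1 satisfies an oracle inequality for every source and target (Proposition 2.4). It attains $h^\gamma$ without separation when $d\ge2$ or $h\ge n_Q^{-5/6}$, and it tolerates nodes at which the rankings fail. Under the hypotheses of (1), its error is at most of the order of the *square* of that bound (Theorem 2.3).

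**(2) The minimax rate under rankings.** The rate $h^\gamma$ is optimal for every $\beta>0$ and $d\ge1$, with no logarithmic gap (Theorem 3.1). Neither the condition on source noise nor the lower limit on $h$ can be omitted (Proposition 3.3).

**(3) The value of separation.** For $\alpha\le\beta\le1$ we find the minimax rate as a function of both $h$ and $\Delta$, up to one logarithm when $\beta=d=1$ (Theorem 3.2).

The proofs are in Appendix A.

### 1.1 Other Related Work

Later work on transfer uses different models. Jalan et al. [JJM+25] obtain optimal rates for low-rank matrices with shared singular subspaces. Wang et al. [WCMC25] use a large source graph to estimate the edge probabilities of a small observed target graph. Chen, Tang and Du [CTD26] impute a network from proxy embeddings in a linear factor model. We know of no earlier minimax rate for smooth targets under the rankings assumption.

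For one fully observed network, Gao, Lu and Zhou [GLZ15] find the minimax rate, and Chatterjee [Cha15] and Xu [Xu18] analyze singular value thresholding. We use soft thresholding as in [KLT11], and the piecewise polynomial approximation of [Xu18].

A central step is to bound the distance between two rows of $Q$ by their graph distance. Comparisons of this kind go back to [LS10] and underlie neighborhood smoothing [ZLZ17]. The closest result is Auerbach's [Aue22, Lemma A1]. In our notation, it bounds the squared population row distance by a multiple of $\delta^{2(\beta\wedge1)/(2(\beta\wedge1)+d)}$. Lemma A.8 raises this exponent to $4\beta/(4\beta+d)$, using the norming set method of [JSW99].

The problem of hubs in neighborhood averaging was identified in [JMMS24], where separation rules them out. We correct for hubs with a forward and backward step of the kind used in link analysis [LM00]. Our lower bounds combine Assouad's embedding [Ass83] with smooth bumps and Hadamard matrices, as used in [GLZ15] and [JMMS24] respectively.

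**Notation.** Write $\wedge,\vee$ for minimum and maximum, and $\|\cdot\|$ for the Euclidean or operator norm. Set
$$a=\alpha\wedge1,\qquad b=\beta\wedge1,\qquad \eta=10\sqrt{\log n/n},\qquad \kappa_0=512\log n_Q/n_Q .$$
Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,\alpha,\beta,C_0,c_1$ and the Hölder constant $L$. They never depend on $n,n_Q,h,\Delta$. We assume throughout that $n_Q$ exceeds a sufficiently large constant.

## 2 Estimating Latent Variable Models without Separation

We use the usual Hölder class. Every function that is $\beta$-smooth in the sense of [JMMS24] belongs to it for some $L$.

**Definition 2.1.** Let $q=\lceil\beta\rceil-1$. A symmetric $f:\mathcal X^2\to[0,1]$ belongs to $\mathcal H(\beta,L)$ if, for every $y$, the partial derivatives of $f(\cdot,y)$ of orders $1,\dots,q$ are bounded by $L$, and those of order $q$ are $(\beta-q)$-Hölder with constant $L$.

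Multiplying $P$ by a tiny number preserves its rankings and makes $A_P$ empty. So some condition on the strength of the source is unavoidable. Ours makes no reference to latent positions.

**Definition 2.2 (Resolution).** Node $i$ is *resolved at $h$* if at least $\kappa_0n$ nodes $j$ satisfy
$$\delta_P(i,j)+\eta<\delta_P(i,l)\qquad\text{for all }l\notin N_i^P(h).$$

Here $\eta$ is the sampling error of the source distances. Only a fraction $\kappa_0$ of the nodes must lie inside the quantile by that margin. For example, in a block model whose communities have at least $\kappa_0n$ nodes and are more than $\eta$ apart in $\delta_P$, every node is resolved at every $h$.

Like the estimator of [JMMS24], Algorithm 1 averages target edges over source neighborhoods. Without separation, a few *hubs* may belong to most neighborhoods and dominate these averages. We therefore send the weight that reaches a hub back to the nodes that selected it. We then shrink singular values and choose the parameters on held-out nodes.

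---

**Algorithm 1: $\hat Q$-estimation with balanced neighborhoods**

**Input:** $A_P$, $S$ and $A_Q[S,S]$. Let $\mathcal G$ be the set of powers of $1/2$ in $[1/n_Q,1]$, and let $m=\lfloor n_Q/3\rfloor$.

1. For each $\kappa\in\mathcal G$, put $k=\lceil\kappa n\rceil$. Let $T_i\subseteq[n]$ consist of the $k$ nodes with smallest $d_{A_P}(i,\cdot)$, with ties broken by index. Let $\psi(j)=|\{i:j\in T_i\}|$, and call $j$ a hub if $\psi(j)>k$. Define
$$\Pi_{ir}=\frac1k\mathbf 1\{r\in T_i,\ r\text{ is not a hub}\}+\frac1k\sum_{\text{hubs }j\in T_i\cap T_r}\frac1{\psi(j)}.$$
2. Choose disjoint sets $R_1,R_2,R_3\subset S$ of size $m$ uniformly at random. Perform steps 3–5 for each $R\in\{R_1,R_2,R_3\}$.
3. For each $\kappa$, define $W\in\mathbb R^{n\times R}$ by $W_{ir}=\Pi_{ir}/\sum_{s\in R}\Pi_{is}$. If the denominator is less than $m/(2n)$, set row $i$ to zero instead.
4. For each $(\kappa,\tau)\in\mathcal G^2$, replace each singular value $s$ of $WA_Q[R,R]W^T$ by $(s-n\tau)_+$. Clip the entries to $[0,1]$ and call the result $\hat Q^{R,\kappa,\tau}$.
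5. Let $\hat Q^R$ be the candidate with least squared error against $A_Q$ on pairs of distinct nodes in $S\setminus R$.
6. **Return** $\hat Q_{ij}=\hat Q^{R}_{ij}$, where $R$ is the first of $R_1,R_2,R_3$ containing neither $i$ nor $j$.

---

The algorithm uses $O(\log^2n_Q)$ matrix products and singular value decompositions. It is not given $h,d,\alpha,\beta$ or $\Delta$.

**Theorem 2.3.** *Let $f_Q\in\mathcal H(\beta,L)$, let $f_P$ be arbitrary, and let $\hat Q$ be the output of Algorithm 1. With probability $1-O(n_Q^{-2})$, both statements below hold.*

*(i) Let $\pi(h)$ be the fraction of nodes that are not both ranked and resolved at $h$. For every $h\in[\kappa_0,1]$,*
$$\mathrm{Err}(\hat Q)\lesssim h^\gamma+n_Q^{-\frac{2\beta}{2\beta+d}}+\pi(h).$$
*The second term is at most the first if $d\ge2$ or $h\ge n_Q^{-5/6}$.*

*(ii) If $f_P\in\mathcal H(\alpha,L)$ and the source is separated with slack $\Delta$, then*
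$$\mathrm{Err}(\hat Q)\lesssim n_Q^{-\frac{2b}{b+d}}+\Big(\Delta+\frac{\log n}n\Big)^{b/a}+\frac{\log n_Q}{n_Q}.$$
*In particular, the hypotheses of (1) give $\mathrm{Err}(\hat Q)\lesssim(\log n/n_Q)^{b/d}$.*

The two factors of $\gamma$ have different origins. Rankings place the source neighbors of a node within target graph distance $O(h^{b/d})$. Passing from graph distance to squared row distance then costs the power $4\beta/(4\beta+d)$. This second factor keeps increasing after $\beta=1$, whereas (1) does not benefit from further smoothness.

Both parts follow from an inequality that needs no latent structure. Define the row distance and its mean square over the neighborhoods of step 1 by
$$\rho(i,j)=n^{-1/2}\|Q(e_i-e_j)\|,\qquad \mathcal B(\kappa)=\frac1{nk}\sum_i\sum_{j\in T_i}\rho(i,j)^2 .$$

**Proposition 2.4 (Oracle inequality).** *Fix any graph $A_P$ and any symmetric $Q\in[0,1]^{n\times n}$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Q/n$. With probability at least $1-n_Q^{-2}$, every $\kappa\in\mathcal G\cap[\kappa_0/2,\,1/\log n_Q]$ satisfies*
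$$\mathrm{Err}(\hat Q)\lesssim\mathcal B(\kappa)+\sum_l\Big(\lambda_l^2\wedge\frac1{n_Q^2\kappa}\Big)+\frac{\log n_Q}{n_Q}.$$

For a large class of sources, resolution is automatic once $n$ is polynomially larger than $n_Q$.

**Proposition 2.5 (Analytic sources).** *Let $f_P$ be nonconstant on $\mathcal X^2$ and real analytic in a neighborhood of it. There is a constant $C_P$, depending on $f_P$, such that the following holds for $n\ge n_Q^{C_P}$ and any given $h\in[2\kappa_0,1]$. With probability $1-O(n_Q^{-2})$, at most $n/n_Q$ nodes are unresolved at $h$.*

For these sources, the rankings assumption alone makes $\pi(h)$ negligible in Theorem 2.3(i).

## 3 Minimax Rates for Smooth Latent Variable Models

Let $\mathcal F(h)$ be the set of pairs $(f_P,f_Q)$ such that $f_Q\in\mathcal H(\beta,L)$ and, with probability at least $1-n^{-2}$, every node is ranked and resolved at $h$. In this section $C_0$ and $C_*$ are sufficiently large constants and $c_1$ is a sufficiently small one. We work in the range
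$$n_Q\le\frac n2,\qquad C_*\frac{\log n_Q}{n_Q}\le h\le1,\qquad h^{2b/d}\ge C_*\frac{\log n}n.\tag{2}$$
For $d\ge2$ the last condition follows from the second. For every $d$, (2) holds in the setting of (1), where $n_Q=o(n)$ and $h\asymp\sqrt{\log n_Q/n_Q}$.

**Theorem 3.1 (Minimax rate under rankings).** *For every $\beta>0$ and $d\ge1$, under (2),*
$$\inf_{\hat Q}\sup_{\mathcal F(h)}\mathbb E\,\mathrm{Err}(\hat Q)\asymp h^\gamma .$$
*The lower bound holds at a single pair with $f_P\in\mathcal H(\beta,L)$, even for estimators that know $f_P$, $f_Q$, $P$ and $Q[S,S]$. At this pair, every estimator has error $\gtrsim h^\gamma$ with probability bounded away from zero.*

At the quantile used in (1), the minimax rate is therefore
$$\Big(\frac{\log n_Q}{n_Q}\Big)^{\frac{\beta\wedge1}{2d}\cdot\frac{4\beta}{4\beta+d}},$$
and Algorithm 1 attains it in every dimension. Thus consistency does not require separation. On the other hand, for $n$ polynomial in $n_Q$, no estimator achieves (1) from rankings and resolution alone.

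We next ask how small the slack must be before separation helps. Let $\mathcal F(h,\Delta)$ consist of the pairs in $\mathcal F(h)$ with $f_P\in\mathcal H(\alpha,L)$ whose source is separated with slack $\Delta$ with probability at least $1-n^{-2}$.

**Theorem 3.2 (Rankings with partial separation).** *Let $0<\alpha\le\beta\le1$ and $\Delta\ge\log n/n$, and assume (2). If $(\beta,d)\ne(1,1)$, then*
$$\inf_{\hat Q}\sup_{\mathcal F(h,\Delta)}\mathbb E\,\mathrm{Err}(\hat Q)\asymp\big(h^\gamma\wedge\Delta^{\beta/\alpha}\big)+n_Q^{-\frac{2\beta}{\beta+d}}.$$
*If $\beta=d=1$, the lower bound still holds, and the upper bound holds with the last term multiplied by $\log n_Q$.*

So separation does not improve the rate until $\Delta$ falls below $h^{\gamma\alpha/\beta}$. Finally, we show why Theorem 1.1 needs its two side conditions.

**Proposition 3.3.** *Let $n_Q\le n/2$. In each case below there is a pair with $f_Q\in\mathcal H(\beta,L)$ that has the stated properties.*

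*(i) Every node is ranked at every quantile, and every estimator has $\mathbb E\,\mathrm{Err}\gtrsim1$.*

*(ii) Let $h$ be below a small constant, with $h\wedge h^{2b/d}\ge C_*\log n/n$. Every node is ranked at $h$ with probability at least $1-n^{-2}$, and every estimator, even one that knows $P$, has $\mathbb E\,\mathrm{Err}\gtrsim e^{-Cn_Qh}$.*

For $h=c\log n_Q/n_Q$ with $c$ small, the bound in (ii) is of larger order than $h^\gamma$.

## 4 Conclusion

Agreement of neighbor rankings is enough for transfer between networks, provided the source rankings are visible above the noise. The optimal error is $h^\gamma$, and the source need not be smooth or identify the latent positions.

Two questions remain. When $d=1$ and $h<n_Q^{-5/6}$, our upper bound in Theorem 3.1 uses least squares, and we do not know whether an efficient method is optimal throughout that range. Our rates also concern dense networks, and we have not determined their dependence on edge density.

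## References

[Ass83] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[Aue22] E. Auerbach. Identification and estimation of a partially linear regression model using network data. *Econometrica* 90, 2022. Lemma numbering from arXiv:1903.09679.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[Cha15] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43, 2015.

[CTD26] Y. Chen, W. Tang, J.-H. Du. Adaptive weighting for statistical network estimation with proxy embeddings. arXiv:2607.05774.

[CW21] T. T. Cai, H. Wei. Transfer learning for nonparametric classification: minimax rate and adaptive classifier. *Ann. Statist.* 49, 2021.

[GLZ15] C. Gao, Y. Lu, H. H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.* 43, 2015.

[HMT11] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

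[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[JJM+25] A. Jalan, Y. Jedra, A. Mazumdar, S. S. Mukherjee, P. Sarkar. Optimal transfer learning for missing not-at-random matrix completion. arXiv:2503.00174.

[JMMS24] A. Jalan, A. Mazumdar, S. S. Mukherjee, P. Sarkar. Transfer learning for latent variable network models. arXiv:2406.03437.

[JSW99] K. Jetter, J. Stöckler, J. D. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68, 1999.

[KLT11] V. Koltchinskii, K. Lounici, A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39, 2011.

[LM00] R. Lempel, S. Moran. The stochastic approach for link-structure analysis (SALSA) and the TKC effect. *Computer Networks* 33, 2000.

[LS10] L. Lovász, B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, Springer, 2010.

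[MCS21] X. Mao, D. Chakrabarti, P. Sarkar. Consistent nonparametric methods for network assisted covariate estimation. *ICML*, 2021.

[WCMC25] Y. Wang, Y.-H. Cheng, D. Mukherjee, H. Cheng. Transfer learning on edge connecting probability estimation under graphon model. arXiv:2510.05527.

[Xu18] J. Xu. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.

[ZLZ17] Y. Zhang, E. Levina, J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104, 2017.

## A Proofs

### A.1 Preliminaries

We use the Hoeffding and Chernoff inequalities, which also hold for sampling without replacement [Hoe63]. We also use four published results.

- **(F1)** If $X$ has independent standard Gaussian entries, then $\mathbb E\|WXW^T\|\le2\|W\|\|W\|_F$. This is the Chevet–Gordon bound [HMT11, Proposition 10.1].
- **(F2)** A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$ [BLM13, Theorem 6.10].
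- **(F3)** For a doubling metric space and $0<\theta<1$, there is a map $\Phi$ into a finite-dimensional Euclidean space with $\|\Phi(y)-\Phi(y')\|\asymp\mathrm{dist}(y,y')^\theta$ [Ass83].
- **(F4)** For $d=1$ and $0<\theta<1$, the edge probabilities of a fully observed $m$-node graph from $\mathcal H(\theta,L)$ can be estimated with expected mean squared error $O(m^{-2\theta/(\theta+1)})$ [GLZ15, Theorem 1.2].

If $f\in\mathcal H(\beta,L)$, then $|f(x,y)-f(x',y)|\lesssim\|x-x'\|^b$. Hence
$$\delta_Q(i,j)\vee\rho(i,j)\lesssim\|x_i-x_j\|^b.\tag{3}$$
By Taylor's theorem, on any cube of side $s$ the function $f(\cdot,y)$ is uniformly within $O(s^\beta)$ of a polynomial of degree at most $q$.

Let $\mathcal E$ be the event that every dyadic cube of volume $v\ge64\log n/n$ contains between $nv/2$ and $2nv$ latent points.

**Lemma A.1 (Latent counts).** *We have $\mathbb P(\mathcal E)\ge1-4n^{-7}$. On $\mathcal E$:*

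*(a) for $u\in[\log n/n,1]$, every point has at least $un$ latent points within distance $O(u^{1/d})$;*

*(b) every ball of radius $r$ contains $O(nr^d+\log n)$ latent points.*

*The same holds for uniform points on the flat torus.*

*Proof.* There are at most $2n$ such cubes, and each fails with probability at most $2e^{-nv/8}\le2n^{-8}$. For (a), take the smallest dyadic cube that contains the point and has volume at least $64u\wedge1$. For (b), cover the ball by $O(1)$ such cubes of volume $O(r^d+\log n/n)$. ∎

Write $(f*g)(x,y)=\int f(x,z)g(z,y)\,dz$ and
$$\bar\delta_f(i,j)^2=\frac1n\sum_{l\ne i,j}\big((f*f)(x_i,x_l)-(f*f)(x_j,x_l)\big)^2 .$$

**Lemma A.2 (Distance concentration).** *With probability $1-O(n^{-4})$, each of $|\delta_{A_P}-\delta_P|$, $|\delta_P-\bar\delta_{f_P}|$ and $|\delta_Q-\bar\delta_{f_Q}|$ is at most $\eta/2$ at all pairs.*

*Proof.* Fix $i\ne l$. Given the latent variables, $(A_P^2)_{il}$ is a sum of $n-2$ independent variables in $[0,1]$, and its mean is within $2$ of $(P^2)_{il}$. With probability at least $1-2n^{-6}$, Hoeffding's inequality gives
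$$|(A_P^2-P^2)_{il}|\le\sqrt{3n\log n}+2\le n\eta/4 .$$
Conditioning only on $x_i,x_l$ gives the same bound for $(P^2)_{il}-n(f_P*f_P)(x_i,x_l)$, and likewise for $Q$. Take a union bound and apply the triangle inequality in $\ell_2$. ∎

The next lemma adapts Hoeffding's averaging argument for U-statistics.

**Lemma A.3 (Averages over an induced subgraph).** *Let $S'$ be a uniform subset of size $m\ge2$ of a finite set $V$, and let $F:V^2\to[0,1]$. Let $U$ and $\mu$ be the averages of $F$ over ordered pairs of distinct elements of $S'$ and of $V$, respectively. With probability at least $1-2e^{-t}$,*
$$U\le2\mu+6t/m\qquad\text{and}\qquad\mu\le2U+12t/m .$$

*Proof.* Set $F=0$ on the diagonal, $m'=\lfloor m/2\rfloor$, and $w=m'(1-1/|V|)\ge m/6$. Generate $S'$ by drawing $u_1,v_1,\dots,u_{m'},v_{m'}$ independently and uniformly from $V$, then completing their set of values uniformly to size $m$.

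By symmetry, $\mathbb E[\sum_lF(u_l,v_l)\mid S']=wU$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Jensen's inequality and independence therefore give $\mathbb Ee^{wU}\le e^{2w\mu}$ and $\mathbb Ee^{-wU}\le e^{-w\mu/2}$. Apply Markov's inequality. ∎

### A.2 Proof of Proposition 2.4

Fix $\kappa$ in the stated range and one of the three sets $R$. This set is a uniform $m$-subset of $[n]$, with $m\ge n_Q/4$. The matrix $\Pi$ depends only on $A_P$.

#### A.2.1 Balanced weights

**Lemma A.4.** *The matrix $\Pi$ has row sums $1$, column sums at most $2$, and entries in $[0,2/k]$. Moreover,*
$$\sum_{i,r}\Pi_{ir}\rho(i,r)^2\le4n\mathcal B(\kappa).$$

*Proof.* Each $j\in T_i$ contributes total weight $1/k$ to row $i$. If $j$ is not a hub, this weight stays at $j$. Otherwise it is spread evenly over $V_j=\{r:j\in T_r\}$. So the row sums are $1$.

The first term defining $\Pi$ has column sums at most $1$, because a non-hub has $\psi(r)\le k$. The second term is symmetric, so its column sums equal its row sums, which are at most $1$. Each term has entries at most $1/k$.

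For a hub $j$, the triangle inequality for $\rho$ gives
$$\frac1{\psi(j)}\sum_{i,r\in V_j}\rho(i,r)^2\le4\sum_{i\in V_j}\rho(i,j)^2.$$
Sum over hubs, add the non-hub terms, and divide by $k$. ∎

By construction, $0\le W_{ir}\le(2n/m)\Pi_{ir}$. So $W$ has row sums at most $1$, column sums at most $4n/m$, and entries at most $4/(m\kappa)$. The squared operator norm is at most the largest row sum times the largest column sum. Therefore
$$\|W\|^2\le\frac{4n}m,\qquad\|W\|_F^2\le\frac{4n}{m\kappa}.\tag{4}$$

#### A.2.2 Smoothing error

**Lemma A.5.** *With probability $1-O(n_Q^{-3})$,*
$$n^{-2}\|WQ[R,R]W^T-Q\|_F^2\lesssim\mathcal B(\kappa)+\log n_Q/n_Q .$$

*Proof.* The sum $\sum_{r\in R}\Pi_{ir}$ has mean $m/n$ and summands in $[0,2/k]$. By Chernoff's inequality, row $i$ of $W$ is zero with probability at most $e^{-m\kappa/16}\le n_Q^{-4}$. By Markov's inequality, the fraction $z$ of zero rows is at most $1/n_Q$ with probability at least $1-n_Q^{-3}$.

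Put $F_{rs}=\sum_{i,j}\Pi_{ir}\Pi_{js}(Q_{ij}-Q_{rs})^2$. The bound on column sums gives $0\le F_{rs}\le4$. Using $(Q_{ij}-Q_{rs})^2\le2(Q_{ij}-Q_{rj})^2+2(Q_{rj}-Q_{rs})^2$ and Lemma A.4,
$$\sum_{r,s\in[n]}F_{rs}\le2n\sum_{i,r}\Pi_{ir}\rho(i,r)^2+4n\sum_{j,s}\Pi_{js}\rho(j,s)^2\le24n^2\mathcal B(\kappa).$$
Each nonzero row of $W$ is a probability vector, so Jensen's inequality yields
$$n^{-2}\|WQ[R,R]W^T-Q\|_F^2\le2z+\frac4{m^2}\sum_{r,s\in R}F_{rs}.$$
The terms with $r=s$ contribute at most $16/m$. For the others, apply Lemma A.3 to $F/4$ with $t=3\log n_Q$. ∎

#### A.2.3 Bernoulli error

Write $A_Q[R,R]=Q[R,R]-D+E+E^T$. Here $D$ is the diagonal part of $Q[R,R]$, and $E$ is strictly upper triangular with independent centered entries. By (4), $n^{-2}\|WDW^T\|_F^2\le16/m$. Let $Z=W(E+E^T)W^T$.

**Lemma A.6.** *With probability at least $1-n_Q^{-3}$, we have $\|Z\|\le Cn/(n_Q\sqrt\kappa)$.*

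*Proof.* Condition on $R$. Symmetrization and the contraction principle bound $\mathbb E\|WEW^T\|$ by twice the same expectation with a full matrix of independent signs in place of $E$. By Jensen's inequality and (F1), this is at most
$$\sqrt{2\pi}\,\mathbb E\|WXW^T\|\le2\sqrt{2\pi}\,\|W\|\|W\|_F.$$
The map $E\mapsto\|WEW^T\|$ is convex and $\|W\|^2$-Lipschitz in Frobenius norm. By (F2), it exceeds its mean by at most $\|W\|^2\sqrt{6\log n_Q}$ with the stated probability. Now use (4) and $\log n_Q\le1/\kappa$. ∎

Let $\mathsf S$ denote soft thresholding of singular values at $n\tau$. It is the proximal map of a multiple of the nuclear norm, so it is $1$-Lipschitz in Frobenius norm. We include a proof of the following standard bound.

**Lemma A.7.** *If $\|Z\|\le n\tau$, then $n^{-2}\|\mathsf S(Q+Z)-Q\|_F^2\le12\sum_l(\lambda_l^2\wedge\tau^2)$.*

*Proof.* Let $Q'$ be the spectral part of $Q$ with $|\lambda_l|>\tau$, and let $r$ be its rank. By Weyl's inequality, $\mathsf S(Q'+Z)$ has rank at most $r$. It is within $2n\tau$ of $Q'$ in operator norm, hence within $2n\tau\sqrt{2r}$ in Frobenius norm. By the Lipschitz property,
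$$\|\mathsf S(Q+Z)-Q\|_F\le2\|Q-Q'\|_F+2n\tau\sqrt{2r}.$$
Square this and apply Cauchy–Schwarz. ∎

The grid contains a value $\tau\asymp1/(n_Q\sqrt\kappa)$ for which $n\tau$ exceeds the bound of Lemma A.6. Clipping cannot increase the error. Lemmas A.5–A.7 and the Lipschitz property of $\mathsf S$ thus give, with probability $1-O(n_Q^{-3})$,
$$\mathrm{Err}(\hat Q^{R,\kappa,\tau})\lesssim\mathcal B(\kappa)+\sum_l\Big(\lambda_l^2\wedge\frac1{n_Q^2\kappa}\Big)+\frac{\log n_Q}{n_Q}.\tag{5}$$

#### A.2.4 Overall error

Condition on $R$ and $A_Q[R,R]$, which fixes all candidates. Then $S'=S\setminus R$ is a uniform subset of $V=[n]\setminus R$, and the edge noise inside it is independent of the candidates.

For a candidate $g$, let $\mu_g$ and $U_g$ be its mean squared errors against $Q$ over distinct pairs in $V$ and in $S'$. Let $\epsilon_g$ be its vector of errors over unordered pairs in $S'$. Let $\zeta$ be the vector of entries of $A_Q-Q$ on those pairs, and put $t=3\log n_Q$.

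Up to a term that does not depend on $g$, the score in step 5 is $\|\epsilon_g\|^2-2\langle\epsilon_g,\zeta\rangle$. Given $S'$, Hoeffding's inequality shows that, with probability at least $1-2e^{-t}$,
$$2|\langle\epsilon_g,\zeta\rangle|\le\|\epsilon_g\|\sqrt{2t}\le\tfrac12\|\epsilon_g\|^2+t .$$
Suppose this bound and Lemma A.3 hold for all candidates. Then the selected candidate $\hat g$ satisfies $\|\epsilon_{\hat g}\|^2\le3\|\epsilon_g\|^2+4t$ for every $g$, and
$$\mu_{\hat g}\le2U_{\hat g}+O(t/n_Q)\le6U_g+O(t/n_Q)\le12\mu_g+O(t/n_Q).$$
Since $|V|\ge2n/3$, the quantity $\mu_g$ is at most a constant times the full error of $g$.

Step 6 uses $\hat Q^R$ only on $V\times V$, and diagonal entries contribute at most $1/n$. Sum over the three sets $R$ and apply (5). We have used $O(\log^2n_Q)$ events, each failing with probability $O(n_Q^{-3})$, so the proposition follows. ∎

### A.3 Proof of Theorem 2.3

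#### A.3.1 Graph distance to row distance

**Lemma A.8.** *There is a constant $J$ such that the following holds on $\mathcal E$. If $s\le1$ is a power of $1/2$ and $(s/J)^d\ge64\log n/n$, then for all $i,j$,*
$$\rho(i,j)^2\lesssim s^{-d/2}\delta_Q(i,j)+s^{2\beta}.$$

*Proof.* Fix $i\ne j$. We first approximate column $i$ of $Q$ by a combination of other columns with small coefficients.

Let $I$ be a dyadic cube of side $s$ containing $x_i$. Divide it into $J^d$ equal subcubes, where $J$ is a power of two. Let $V_u$ be the set of nodes other than $i,j$ in subcube $u$. On $\mathcal E$, we have $|V_u|\ge n(s/J)^d/4$.

For a polynomial $\phi$ of degree at most $q$, let $\ell_u(\phi)$ be its average over the latent points of $V_u$. Equivalence of norms and scaling give $\sup_I\|\nabla\phi\|\lesssim s^{-1}\sup_I|\phi|$. For a large enough constant $J$, the oscillation of $\phi$ on each subcube is thus at most $\frac12\sup_I|\phi|$. Looking at a subcube where $|\phi|$ attains its maximum, we get
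$$|\phi(x_i)|\le\sup_I|\phi|\le2\max_u|\ell_u(\phi)|.$$
By the Hahn–Banach theorem, there are numbers $c_u$ with $\sum_u|c_u|\le2$ such that $\phi(x_i)=\sum_uc_u\ell_u(\phi)$ for all such $\phi$.

Put $w^{(i)}=\sum_uc_u\mathbf 1_{V_u}/|V_u|$. This vector vanishes at $i$ and $j$, and it satisfies $\|w^{(i)}\|_1\le2$ and $\|w^{(i)}\|^2\lesssim1/(ns^d)$. Applying the last identity to a Taylor polynomial of each $f_Q(\cdot,x_l)$ gives $\|Qe_i-Qw^{(i)}\|_\infty\lesssim s^\beta$.

Construct $w^{(j)}$ in the same way. Set $w=w^{(i)}-w^{(j)}$ and $y=Q(e_i-e_j)$. Since $w_i=w_j=0$, we have $|\langle Qy,w\rangle|\le\sqrt{d_Q(i,j)}\,\|w\|$. Hence
$$n\rho(i,j)^2=\langle Qy,w\rangle+\langle y,y-Qw\rangle\lesssim ns^{-d/2}\delta_Q(i,j)+ns^\beta\rho(i,j).$$
Solving this quadratic inequality proves the lemma. ∎

**Corollary A.9.** *On $\mathcal E$, if $h\in[\kappa_0,1]$ and $j\in N_i^Q(C_0h)$, then $\rho(i,j)^2\lesssim h^\gamma$.*

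*Proof.* We may assume $C_0h\le1$, since $\rho\le1$. Note that $h\ge\log n/n$. By Lemma A.1(a) and (3), at least $C_0hn$ nodes $l$ have $\delta_Q(i,l)\lesssim h^{b/d}$. They cannot all be strictly closer to $i$ than $j$ is, so $\delta_Q(i,j)\lesssim h^{b/d}$.

Take $s\asymp h^{\gamma/(2\beta)}$ in Lemma A.8. This is allowed because $s^d\asymp h^{2b/(4\beta+d)}\ge\sqrt{\log n/n}$. Both terms of the bound are then $O(h^\gamma)$. ∎

#### A.3.2 Overall error

Approximate $f_Q$ in its first argument by a polynomial on each of $M^d$ equal cubes. This gives a matrix of rank $O(M^d)$ that is entrywise within $O(M^{-\beta})$ of $Q$. For $0<\tau\le1$, take $M=\lceil\tau^{-2/(2\beta+d)}\rceil$. The Eckart–Young theorem gives
$$\sum_l(\lambda_l^2\wedge\tau^2)\lesssim M^d\tau^2+M^{-2\beta}\lesssim\tau^{\frac{4\beta}{2\beta+d}}.$$
Applied conditionally on the latent variables and $A_P$, Proposition 2.4 now reads
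$$\mathrm{Err}(\hat Q)\lesssim\mathcal B(\kappa)+(n_Q^2\kappa)^{-\frac{2\beta}{2\beta+d}}+\log n_Q/n_Q .\tag{6}$$
We work on the event where (6), $\mathcal E$ and Lemma A.2 all hold.

*Proof of (i).* Choose $\kappa\in\mathcal G\cap[\kappa_0/2,\kappa_0]$, and let $i$ be ranked and resolved at $h$. By Lemma A.2, at least $k$ nodes are strictly closer to $i$ in $\delta_{A_P}$ than every node outside $N_i^P(h)$. Hence
$$T_i\subseteq N_i^P(h)\subseteq N_i^Q(C_0h).$$
Corollary A.9 and $\rho\le1$ give $\mathcal B(\kappa)\lesssim h^\gamma+\pi(h)$. In (6) we have $n_Q^2\kappa\ge n_Q$ and $\log n_Q/n_Q\le h\le h^\gamma$. This proves the bound.

If $d\ge2$, then $\gamma\le2\beta/(2\beta+d)$, and $h\ge1/n_Q$. If $d=1$, the inequality $5b(2\beta+1)\le12\beta+3$ gives $\frac56\gamma\le2\beta/(2\beta+1)$. These prove the claim about the second term. ∎

*Proof of (ii).* Choose $\kappa\in\mathcal G$ with $\kappa\asymp n_Q^{-d/(b+d)}$. By Lemma A.1(a) and the analogue of (3) for $P$, at least $k$ nodes $l$ have $\delta_P(i,l)\lesssim\kappa^{a/d}$. By Lemma A.2, every $j\in T_i$ then has $\delta_P(i,j)\lesssim\kappa^{a/d}+\eta$. Separation and (3) give
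$$\mathcal B(\kappa)\lesssim\kappa^{2b/d}+(\Delta+\eta^2)^{b/a}.$$
Both $\kappa^{2b/d}$ and $(n_Q^2\kappa)^{-2b/(2b+d)}$ are of order $n_Q^{-2b/(b+d)}$. Since $\beta\ge b$, (6) gives the bound.

For the last assertion we may assume $\log n\le n_Q$, as otherwise it is trivial. The hypotheses of (1) give $a\le b$ and $\Delta\lesssim(\log n/n_Q)^{a/d}$. Also $b/d\le2b/(b+d)\le1$. So each term is $O((\log n/n_Q)^{b/d})$. ∎

### A.4 Proof of Proposition 2.5

Constants in this proof may depend on $f_P$. Let $g=f_P*f_P$, and define
$$D(x,y)=\int(g(x,z)-g(y,z))^2dz,\qquad\Psi(x,y,y')=D(x,y)-D(x,y').$$
The function $\Psi$ is real analytic near $\mathcal X^3$. Suppose it vanishes identically. Taking $y'=x$ gives $D\equiv0$, so the symmetric function $g$ is constant. Then
$$\int(f_P(x,z)-f_P(y,z))^2dz=g(x,x)-2g(x,y)+g(y,y)=0.$$
By symmetry $f_P$ is constant, which is a contradiction.

By Weierstrass preparation, near each point and after a linear change of coordinates, $\Psi$ is a nonvanishing function times a monic polynomial in one coordinate. A monic polynomial of degree $r\ge1$ has absolute value at most $t$ on a set of length at most $2rt^{1/r}$. By Fubini's theorem and compactness, $\mathrm{vol}\{|\Psi|\le t\}\lesssim t^c$ for some $c>0$.

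Let $i$ be unresolved, and put $r_i=\min_{l\notin N_i^P(h)}\delta_P(i,l)$. At least $(h-\kappa_0)n\ge hn/2$ nodes $j$ have $\delta_P(i,j)\in[r_i-\eta,r_i]$. Lemma A.2 and one more use of Hoeffding's inequality show that, with probability $1-O(n^{-4})$,
$$|\delta_P(i,j)^2-D(x_i,x_j)|\le5\eta/4\qquad\text{for all }i,j.$$
On this event, each unresolved $i$ begins at least $(hn/4)^2$ triples of distinct nodes with $|\Psi(x_i,x_j,x_l)|\le5\eta$. The expected fraction of unresolved nodes is therefore $O(h^{-2}\eta^c+n^{-4})$. This is at most $n_Q^{-3}$ when $C_P$ is large. Apply Markov's inequality. ∎

### A.5 Proof of Theorem 3.1

#### A.5.1 Upper bound

The loss is at most $1$, so for $d\ge2$ the bound follows from Theorem 2.3(i).

For $d=1$, take $\kappa$ as in the proof of that part, and one set $R$. Since $\gamma<b$, the target is $\gamma$-Hölder. Let $\hat\Theta$ be the estimator of $Q[R,R]$ from (F4) with $\theta=\gamma$. By (4),
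$$\mathrm{Err}(W\hat\Theta W^T)\le2\,\mathrm{Err}(WQ[R,R]W^T)+32m^{-2}\|\hat\Theta-Q[R,R]\|_F^2 .$$
The first term has mean $O(h^\gamma)$ by Lemma A.5 and the bound on $\mathcal B(\kappa)$ in Section A.3.2. The second has mean $O(m^{-2\gamma/(\gamma+1)}+1/m)$, which is $O(m^{-\gamma})=O(h^\gamma)$.

#### A.5.2 A family of pairs

For the lower bound we fold the latent space, so that the source cannot distinguish certain pairs of points. We then add a term to the target that distinguishes those points strongly in row distance but only weakly in graph distance.

Let $\mathcal Y$ be the cube $[0,1]^d$ or the flat torus $\mathbb R^d/\mathbb Z^d$. For $\theta\in(0,1]$, fix a map $\Phi_\theta$ from $\mathcal Y$ to a Euclidean space with $\|\Phi_\theta(y)-\Phi_\theta(y')\|\asymp\mathrm{dist}(y,y')^\theta$. For $\theta<1$ use (F3). For $\theta=1$ use the identity on the cube, or the coordinates $(\cos2\pi y_l,\sin2\pi y_l)$ on the torus. After centering, restricting to the span of the image, and applying an invertible linear map, we have $\int\Phi_\theta=0$ and $\int\Phi_\theta\Phi_\theta^T=I$.

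Let $p:\mathcal X\to\mathcal Y$ be a $4$-Lipschitz map that sends the uniform measure to the uniform measure. Put $t_{ij}=\mathrm{dist}(p(x_i),p(x_j))$ and
$$g_\theta(x,y)=\tfrac12+c_0\langle\Phi_\theta(p(x)),\Phi_\theta(p(y))\rangle .$$
For a small constant $c_0$, the function $g_\theta$ has values in $[3/8,5/8]$ and lies in $\mathcal H(\theta,L/2)$. When $\beta>1$ we only use a map $p$ for which $\Phi_1\circ p$ is a trigonometric polynomial. In all cases we may therefore assume $g_b\in\mathcal H(\beta,L/2)$.

Fix a nonzero smooth function $\varphi$ with values in $[0,1]$ and compact support in $(0,1/4)\times(0,1)^{d-1}$. Let $M$ be a power of two. For a dyadic cube $u$ of side $1/M$ with lower corner $z_u$, put
$$\chi_u(x)=\varphi(M(x-z_u))-\varphi(M(x-z_u-\ell e_1)).$$
We use two families of these functions.

- In the *global* family, $M\ge2$, $\ell=1/2$, and $u$ ranges over the $K=M^d/2$ cubes in $[0,1/2]\times[0,1]^{d-1}$.
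- In the *local* family, $\ell=3/(4M)$, and $u$ ranges over all $K=M^d$ cubes.

In each family the supports are disjoint, and $\nu=\int\chi_u^2$ satisfies $1\lesssim K\nu\le1$. For a symmetric $B\in\{\pm1\}^{K\times K}$, define
$$H(x,y)=\xi\sum_{u,v}B_{uv}\chi_u(x)\chi_v(y),\qquad\xi=c_0M^{-\beta}.$$
Then $|H|\le\xi$ and $\iint H^2=(\xi K\nu)^2\asymp M^{-2\beta}$.

The derivatives of $H(\cdot,y)$ of order $r\le q+1$ are $O(c_0M^{r-\beta})$. Interpolating between orders $q$ and $q+1$ shows that those of order $q$ are $(\beta-q)$-Hölder with constant $O(c_0)$. So for small $c_0$, the function $g_b+H$ lies in $\mathcal H(\beta,L)$ and has values in $[1/4,3/4]$.

**Lemma A.10.** *Assume (2) and $0<a\le b$. Let $f_P=g_a$, $f_Q=g_b+H$ and $\Lambda=f_Q*f_Q-g_b*g_b$. Suppose that on $\mathcal E$,*
$$\max_i\frac1n\sum_l\Lambda(x_i,x_l)^2\lesssim h^{2b/d}.\tag{7}$$
*Then with probability $1-O(n^{-4})$, every node is ranked and resolved at $h$, and $t_{ij}^a\lesssim\delta_P(i,j)+\eta$ for all $i,j$.*

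The implied constants in this lemma and its proof do not depend on $C_0$, $C_*$ or $c_1$.

*Proof.* Work on $\mathcal E$, on the corresponding event for the points $p(x_i)$, and on the event of Lemma A.2. The normalization of $\Phi_\theta$ gives
$$(g_\theta*g_\theta)(x,y)=\tfrac14+c_0^2\langle\Phi_\theta(p(x)),\Phi_\theta(p(y))\rangle.$$
By Hoeffding's inequality, with probability $1-O(n^{-4})$, all the matrices $n^{-1}\sum_{l\ne i,j}(\Phi_\theta\Phi_\theta^T)(p(x_l))$ with $\theta\in\{a,b\}$ have spectrum in $[1/2,2]$. Then $\bar\delta_{g_\theta}(i,j)\asymp t_{ij}^\theta$.

By (7), $|\bar\delta_{f_Q}-\bar\delta_{g_b}|\lesssim h^{b/d}$. By (2), $\eta\le10C_*^{-1/2}h^{b/d}$. Hence
$$ct_{ij}^a-\eta\le\delta_P(i,j)\le Ct_{ij}^a+\eta,\qquad ct_{ij}^b-Ch^{b/d}\le\delta_Q(i,j)\le Ct_{ij}^b+Ch^{b/d}.\tag{8}$$
This proves the last assertion.

*Rankings.* Let $j\in N_i^P(h)$. By Lemma A.1(a) and (8), $\delta_P(i,j)\lesssim h^{a/d}$, and so $t_{ij}\lesssim h^{1/d}$. By (8) again, every $l$ with $\delta_Q(i,l)\le\delta_Q(i,j)$ has $t_{il}\lesssim h^{1/d}$. By Lemma A.1(b), there are $O(hn)$ such nodes. Thus $j\in N_i^Q(C_0h)$ when $C_0$ is large.

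*Resolution.* Let $l\notin N_i^P(h)$, so that at least $hn$ nodes are strictly closer to $i$ than $l$ is. For small $c'$ and large $C_*$, Lemma A.1(b) shows that one of them, say $l'$, has $t_{il'}>c'h^{1/d}$. Therefore $\delta_P(i,l)\ge c''h^{a/d}-\eta$.

On the other hand, at least $\kappa_0n$ nodes $j$ have $\delta_P(i,j)\le C\kappa_0^{a/d}+\eta$. Since $\kappa_0\le512h/C_*$, the gap between these bounds exceeds $\eta$ when $C_*$ is large. ∎

#### A.5.3 Lower bound

**Lemma A.11.** *In the setting of Lemma A.10, let $B$ be the Sylvester–Hadamard matrix, so that $B=B^T$ and $B^2=KI$. Suppose that $M^{-2\beta}\le h^\gamma$. Suppose also that a measure-preserving involution $\sigma$ of $\mathcal X$ satisfies $p\circ\sigma=p$ and $\chi_u\circ\sigma=-\chi_u$ for all $u$, almost everywhere.*

*Then (7) holds. Moreover, every estimator has $\mathbb E\,\mathrm{Err}\gtrsim M^{-2\beta}$, even if it knows $f_P$, $f_Q$, $P$ and $Q[S,S]$.*

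*Proof.* The substitution $z\mapsto\sigma z$ shows that $g_b*H=H*g_b=0$. Therefore
$$\Lambda(x,y)=(H*H)(x,y)=\xi^2K\nu\sum_u\chi_u(x)\chi_u(y).$$
For each $x$, this function of $y$ is bounded by $\xi^2$ and supported in at most two cubes of side $1/M$. By Lemma A.1(b), the left side of (7) is $O(M^{-4\beta-d}+\log n/n)$. The inequality $M^{-2\beta}\le h^\gamma$ is equivalent to $M^{-4\beta-d}\le h^{2b/d}$. Together with (2), this proves (7).

Now condition on $S$, and fix $i\notin S$ and $j\ne i$. Replacing $x_i$ by $\sigma x_i$ preserves the law of the latent variables. It changes neither $P$ nor $Q[S,S]$, so it preserves the conditional law of the data. It does change $Q_{ij}$ from $(g_b+H)(x_i,x_j)$ to $(g_b-H)(x_i,x_j)$. Averaging the two squared errors gives
$$\mathbb E(\hat Q_{ij}-Q_{ij})^2\ge\iint H^2\gtrsim M^{-2\beta}.$$
There are at least $n^2/4$ such pairs. ∎

To prove the lower bound, let $\mathcal Y$ be the torus, and let $p$ double the first coordinate and reduce modulo $1$. Let $\sigma$ add $1/2$ to the first coordinate modulo $1$. Use the global family, with $a=b$ and with $M\ge2$ the least power of two such that $M^{-2\beta}\le h^\gamma$. Then $M^{-2\beta}\asymp h^\gamma$. By Lemmas A.10 and A.11, the pair lies in $\mathcal F(h)$ and every estimator has risk $\gtrsim h^\gamma$.

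For the statement in probability, note that $|Q_{ij}-P_{ij}|\le\xi$. Clipping $\hat Q_{ij}$ to $[P_{ij}-\xi,P_{ij}+\xi]$ cannot increase its error. The clipped estimator has loss at most $4\xi^2$. By Lemma A.11, its expected loss is at least $c\xi^2$. So its loss is at least $c\xi^2/2$ with probability at least $c/8$. ∎

### A.6 Proof of Theorem 3.2

The upper bound is the better of Theorems 3.1 and 2.3(ii). The term $\log n_Q/n_Q$ is absorbed unless $\beta=d=1$. For the lower bound, take $\mathcal Y=\mathcal X$ and the local family. Here $a=\alpha$ and $b=\beta$.

*The first term.* Let $M$ be the least power of two with $M^{-2\beta}\le h^\gamma\wedge\Delta^{\beta/\alpha}$. In each cube of side $1/M$, rescale the first coordinate to $s\in[0,1]$. Let $p$ fix the other coordinates and act on this one by
$$s\mapsto\begin{cases}4s,&0\le s\le1/4,\\ 3/2-2s,&1/4\le s\le3/4,\\ 4s-3,&3/4\le s\le1.\end{cases}$$
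The endpoints are fixed, so $p$ is continuous and $4$-Lipschitz. It preserves measure because $\frac14+\frac12+\frac14=1$.

Let $\sigma$ exchange the first and last quarters of each cube by translation, and fix the middle. Lemmas A.10 and A.11 give a pair in $\mathcal F(h)$ with risk $\gtrsim M^{-2\beta}\asymp h^\gamma\wedge\Delta^{\beta/\alpha}$.

It remains to check separation. We have $\|p(x)-x\|\le1/M$, $M^{-2\alpha}\le\Delta$ and $\eta^2\le100\Delta$. On the event of Lemma A.10,
$$\|x_i-x_j\|^{2\alpha}\lesssim t_{ij}^{2\alpha}+M^{-2\alpha}\lesssim\delta_P(i,j)^2+\Delta .$$
So the pair lies in $\mathcal F(h,\Delta)$ when $c_1$ is small.

*The second term.* This is the usual hypercube argument, once we check that every hypothesis lies in the class. Let $p$ be the identity, let $M$ be the least power of two with $M\ge n_Q^{1/(\beta+d)}$, and let $B$ be any symmetric sign matrix.

The function $H(\cdot,y)$ has integral zero on every cube of side $1/M$, so $|g_b*H|\lesssim\xi M^{-\beta}$. The same bound holds for $H*g_b$, and $|H*H|\le\xi^2$. Since $\beta\le d$,
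$$|\Lambda|\lesssim M^{-2\beta}\le n_Q^{-\beta/d}\le h^{\beta/d}.$$
Thus (7) holds. By Lemma A.10, all these pairs lie in $\mathcal F(h,\Delta)$.

Draw the entries $B_{uv}$, $u\le v$, as independent uniform signs, and reveal all latent variables to the estimator. The source then carries no further information about $B$. Condition on $S$ and on the latent variables outside $S$. Fix distinct $i,j\notin S$, lying in cubes $u,v$, and condition also on all signs except $B_{uv}=B_{vu}$.

A pair of nodes in $S$ falls in these cubes with probability at most $2K^{-2}$. The two possible laws of $((x_l)_{l\in S},A_Q[S,S])$ therefore have Kullback–Leibler divergence $O(n_Q^2K^{-2}\xi^2)=O(c_0^2)$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

The two possible values of $Q_{ij}$ differ by $2|H(x_i,x_j)|$. Hence the conditional risk for this entry is at least $H(x_i,x_j)^2/2$. Averaging over the latent variables and summing over $i,j$ gives risk $\gtrsim M^{-2\beta}\asymp n_Q^{-2\beta/(\beta+d)}$. ∎

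### A.7 Proof of Proposition 3.3

In both parts let $f_Q=g_b$, with the map $p$ to the torus from Section A.5.3. We may assume that estimators have entries in $[0,1]$.

*(i)* Take $f_P=n^{-3}f_Q$. Then $d_P$ is a positive multiple of $d_Q$, so all rankings agree. With probability at least $1-1/n$ we have $A_P=0$. Replacing $A_P$ by $0$ thus changes the risk by at most $1/n$. After this replacement, $\hat Q_{ij}$ is independent of $Q_{ij}$ for distinct $i,j\notin S$. Its risk is at least $\mathrm{Var}\,f_Q(x_i,x_j)$, which is a positive constant.

*(ii)* Partition $\mathcal X$ into dyadic cubes of volume $v\in[2h,2^{d+1}h]$. Let $f_P(x,y)$ be the indicator that $x$ and $y$ lie in the same cube. On $\mathcal E$, each cube has at least $hn$ nodes, and $d_P$ vanishes exactly within cubes. So $j\in N_i^P(h)$ implies $t_{ij}\lesssim h^{1/d}$. The rest of the rankings argument in Lemma A.10 uses only the bounds on $\delta_Q$ in (8) and the condition $h\wedge h^{2b/d}\ge C_*\log n/n$. It shows that every node is ranked with probability $1-O(n^{-4})$.

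Let $\bar x$ be the reflection of $x$ about $1/2$ in the first coordinate. Fix distinct $i,j\notin S$. Let $I$ be the union of the cube containing $x_i$ and its reflection. Reflecting all latent points in $I$ is a measure-preserving involution of $\mathcal X^n$ that leaves $P$ unchanged.

Let $\mathcal A$ be the event that no node of $S\cup\{j\}$ lies in $I$. This event is invariant under the involution, and on it $Q[S,S]$ and $x_j$ are also unchanged. Averaging the two squared errors gives
$$\mathbb E(\hat Q_{ij}-Q_{ij})^2\ge\tfrac14\mathbb E\big[(f_Q(x_i,x_j)-f_Q(\bar x_i,x_j))^2\mathbf 1_{\mathcal A}\big]\ge\tfrac14(1-2v)^{n_Q}(c_2-2v),$$
where $c_2=c_0^2\int\|\Phi_b(p(x))-\Phi_b(p(\bar x))\|^2dx>0$. For small $h$, the right side is $\gtrsim e^{-Cn_Qh}$. Summing over $i,j$ completes the proof. ∎
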